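\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\nT}[1]{\|#1\|_{T}}
\newcommand{\nI}[1]{\|#1\|_{T^{-1}}}

\begin{document}

\title{A short convergence proof for a splitting iteration for\\
complex systems with an indefinite matrix term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Axelsson, Pourbagher and Salkuyeh introduced a parameter-free splitting
iteration for the system $(W_1-W_2+iT)x=b$, where $W_1$, $W_2$ and $T$ are
symmetric positive definite, and showed by a spectral analysis that it converges
from every initial guess. We derive their theorem from one Pythagorean identity,
which makes the sum of the squared errors telescope. The proof uses no iteration
matrix, matrix square root, similarity transformation, matrix norm or
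eigenvalue. It needs only that $W_1$ and $W_2$ are Hermitian and that $T$ is
Hermitian positive definite. Their bound on the rate of convergence follows from
the same identity.

\medskip\noindent
\textbf{Keywords} Complex symmetric system, indefinite matrix, matrix splitting,
energy identity.
\end{abstract}

\section{Introduction}\label{sec1}

The discretization of a damped time-harmonic problem, for instance the Helmholtz
equation $-\Delta u-\sigma_1u+i\sigma_2u=f$ with $\sigma_1,\sigma_2>0$ and
Dirichlet boundary conditions, gives a linear system
\begin{equation}\label{sys}
Ax:=(W_1-W_2+iT)x=b
\end{equation}
in which the $n\times n$ matrices $W_1$, $W_2$ and $T$ are symmetric positive
definite (spd). Efficient iteration methods are known when the real part
$W_1-W_2$ is also spd \cite{AK,BBC}, but in general it is indefinite. Methods
for that case include the MPNS method \cite{WL} and the SNSS method \cite{PS}.
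A recent account is given in the introduction of \cite{MaS}.

Axelsson, Pourbagher and Salkuyeh \cite{APS} proposed to solve alternately with
$W_1+iT$ and $W_2-iT$. Their main result \cite[Theorem~1]{APS} is that this
iteration converges unconditionally. They eliminate the half step to obtain an
iteration matrix and apply two similarity transformations, one with $W_2$ and
one with the square root of $T$. The result is a product of two normal matrices,
whose norms are found from their spectra. This shows that the spectral radius is
less than one.

The theorem also follows from the general theory of alternating iterations of
Peaceman--Rachford type \cite{PR,BGN}. The iteration is the PPS method of
Masoudi and Salkuyeh \cite{MS} for the splitting
$-iA=(\frac12T-iW_1)+(\frac12T+iW_2)$ with shift matrix $\frac12T$, so it
converges by \cite[Corollary~3.3]{MS}. That route again passes through an
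iteration matrix, a matrix square root, a similarity transformation and the
spectral radius. The two factors are then estimated as Cayley transforms, as in
Kellogg's lemma \cite{Kel}. These are the two proofs known to us.

We show that none of these steps is needed. Taking a suitable norm of the two
error equations, as they stand, gives a telescoping sum, and convergence follows
at once. The ingredients are classical. Identity \eqref{pyth} below is a weighted
special case of the expansion behind Kellogg's lemma. Decreasing quadratic
quantities were used by Stein \cite{St} for linear iterations and by Lions and
Mercier \cite{LM} for splitting methods. Our contribution is the direct proof.
It allows weaker hypotheses than those of \cite{APS}, but convergence under these
hypotheses can also be deduced from \cite{MS}, and we do not claim it as new.

We write $v^*$ for the conjugate transpose of $v$, $\|\cdot\|$ for the Euclidean
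norm and $\rho(\cdot)$ for the spectral radius. For a Hermitian positive definite
matrix $T$ we use the vector norms given by
\[
\nT{v}^2=v^*Tv,\qquad \nI{v}^2=v^*T^{-1}v .
\]

Section~\ref{sec2} contains the proof, followed by the rate of convergence and
the two variants of the method considered in \cite{APS}. Two examples are worked
out in Section~\ref{sec3}, and Section~\ref{sec4} concludes.

\section{Matrix splitting methods}\label{sec2}

Starting from $x^{(0)}\in\mathbb{C}^n$, \textbf{Method I} of \cite{APS} computes,
for $k=0,1,\ldots$,
\begin{equation}\label{met1}
\left\{
\begin{aligned}
(W_1+iT)\,x^{(k+\frac12)}&=W_2\,x^{(k)}+b,\\
(W_2-iT)\,x^{(k+1)}&=W_1\,x^{(k+\frac12)}-b.
\end{aligned}
\right.
\end{equation}
Each line is a rearrangement of $Ax=b$. Theorem~1 of \cite{APS} is the case of
the following statement in which all three matrices are spd.

\begin{theorem}\label{thm}
Let $W_1$ and $W_2$ be Hermitian and let $T$ be Hermitian positive definite.
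Then for all $b,x^{(0)}\in\mathbb{C}^n$ the system \eqref{sys} has a unique
solution $x$, the iteration \eqref{met1} is well defined, and $x^{(k)}\to x$.
\end{theorem}

\begin{proof}
For Hermitian $H$ we have $(H\pm iT)^*T^{-1}(H\pm iT)=HT^{-1}H+T$, since the
cross terms $iH$ and $-iH$ cancel. That is,
\begin{equation}\label{pyth}
\nI{(H\pm iT)v}^2=\nI{Hv}^2+\nT{v}^2\qquad\text{for all }v\in\mathbb{C}^n .
\end{equation}
The right-hand side is positive for $v\ne0$, so $A$, $W_1+iT$ and $W_2-iT$ are
nonsingular.

The errors $e^{(s)}=x^{(s)}-x$ satisfy \eqref{met1} with $b=0$. Applying
\eqref{pyth} to the first line and then to the second gives
\begin{equation}\label{step}
\begin{aligned}
\nI{W_2e^{(k)}}^2
&=\nI{W_1e^{(k+\frac12)}}^2+\nT{e^{(k+\frac12)}}^2\\
&=\nI{W_2e^{(k+1)}}^2+\nT{e^{(k+1)}}^2+\nT{e^{(k+\frac12)}}^2 .
\end{aligned}
\end{equation}
Summing over $k$, we get $\sum_{k\ge1}\nT{e^{(k)}}^2\le\nI{W_2e^{(0)}}^2$. Hence
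$e^{(k)}\to0$.
\end{proof}

Since $W_2e^{(k)}\to0$, the summation of \eqref{step} in fact gives the total
squared error exactly:
\begin{equation}\label{total}
\sum_{k=0}^{\infty}\Big(\nT{e^{(k+\frac12)}}^2+\nT{e^{(k+1)}}^2\Big)
=\nI{W_2e^{(0)}}^2 .
\end{equation}

The proof in \cite{APS} also yields a bound on the rate of convergence. To
recover it, we now introduce the matrices in terms of which it is stated. These
are the iteration matrix
\[
B=(W_2-iT)^{-1}W_1(W_1+iT)^{-1}W_2 ,
\]
for which $e^{(k+1)}=Be^{(k)}$, and $\widehat W_j=T^{-1/2}W_jT^{-1/2}$, $j=1,2$.
Put
\[
w_j=\|\widehat W_j\|,\qquad q_j=\frac{w_j}{\sqrt{1+w_j^2}}<1 .
\]

\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{thm}, $\rho(B)\le q_1q_2$.
\end{corollary}

\begin{proof}
We have $\nI{W_jv}=\|\widehat W_jT^{1/2}v\|\le w_j\nT{v}$. Hence, by
\eqref{pyth},
\[
(1+w_j^2)\nI{W_jv}^2\le w_j^2\big(\nT{v}^2+\nI{W_jv}^2\big)
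=w_j^2\,\nI{(W_j\pm iT)v}^2 .
\]
For the two error equations this reads
\[
\nI{W_2e^{(1)}}\le q_2\,\nI{W_1e^{(\frac12)}}\le q_1q_2\,\nI{W_2e^{(0)}} .
\]
Let $e^{(0)}$ be an eigenvector of $B$ with eigenvalue $\lambda\neq0$. Then
$e^{(1)}=\lambda e^{(0)}$, and $W_2e^{(0)}\ne0$ because $Be^{(0)}\neq0$. Thus
$|\lambda|\le q_1q_2$.
\end{proof}

For spd matrices $q_j=(1+\|\widehat W_j\|^{-2})^{-1/2}$, so this is exactly the
bound of \cite{APS}.

Two variants of \eqref{met1} are considered in \cite{APS}. We keep the hypotheses
of Theorem~\ref{thm} for both. \textbf{Method II} is obtained by multiplying the
first line of \eqref{met1} by $-i$ and the second by $i$. It has the same
iterates as Method~I, so Theorem~\ref{thm} and Corollary~\ref{cor} apply to it.

\textbf{Method III} contains a real parameter $\alpha$, taken in \cite{APS} to be
at least $1$:
\begin{equation}\label{met3}
\left\{
\begin{aligned}
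(\alpha T+iW_2)\,x^{(k+\frac12)}&=((\alpha-1)T+iW_1)\,x^{(k)}-ib,\\
(\alpha T-iW_1)\,x^{(k+1)}&=((\alpha-1)T-iW_2)\,x^{(k+\frac12)}-ib.
\end{aligned}
\right.
\end{equation}
The same argument shows that it converges to $x$ from every initial guess when
$\alpha>\frac12$. Indeed, the cancellation that gave \eqref{pyth} also gives
\[
\nI{(tT\pm iH)v}^2=\nI{Hv}^2+t^2\nT{v}^2
\]
for real $t$ and Hermitian $H$. In particular, the matrices on the left of
\eqref{met3} are nonsingular. Each line of \eqref{met3} is a rearrangement of
$-iAx=-ib$, so the errors satisfy \eqref{met3} with $b=0$. Put
$F_k=\nI{W_1e^{(k)}}^2+(\alpha-1)^2\nT{e^{(k)}}^2$. Taking norms in the two
lines and using $\alpha^2=(\alpha-1)^2+(2\alpha-1)$, we find
\[
\begin{aligned}
F_k&=\nI{W_2e^{(k+\frac12)}}^2+\alpha^2\nT{e^{(k+\frac12)}}^2\\
&=F_{k+1}+(2\alpha-1)\big(\nT{e^{(k+1)}}^2+\nT{e^{(k+\frac12)}}^2\big).
\end{aligned}
\]
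Therefore $(2\alpha-1)\sum_{k\ge1}\nT{e^{(k)}}^2\le F_0$, and $e^{(k)}\to0$.

\section{Examples}\label{sec3}

Numerical experiments with the preconditioners induced by the three methods are
reported in \cite{APS}. The examples below concern Method~I and are computed in
closed form.

\begin{example}
Discretize the Helmholtz equation of Section~\ref{sec1} on the unit square by
central differences with mesh size $h$, as in \cite[Example~2]{APS}. Then
$W_1=K$ is the spd five-point matrix, $W_2=\sigma_1h^2I$ and $T=\sigma_2h^2I$.
On every mesh, \eqref{total} becomes
\[
\sum_{k=0}^{\infty}\Big(\|e^{(k+\frac12)}\|^2+\|e^{(k+1)}\|^2\Big)
=\Big(\frac{\sigma_1}{\sigma_2}\Big)^2\|e^{(0)}\|^2 .
\]
The eigenvalues of $B$ are
\[
\frac{\sigma_1}{\sigma_1-i\sigma_2}\cdot\frac{\mu}{\mu+i\sigma_2h^2},
\]
where $\mu$ runs through the eigenvalues of $K$. Since
$w_1=\|K\|/(\sigma_2h^2)$ and $w_2=\sigma_1/\sigma_2$, the choice $\mu=\|K\|$
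shows that the bound in Corollary~\ref{cor} is attained.
\end{example}

\begin{example}
The definiteness of $T$ in Theorem~\ref{thm} cannot be weakened to
semidefiniteness, even if $W_1$ and $W_2$ are spd and $A$ is nonsingular. For
$n=1$, $W_1=2$, $W_2=1$ and $T=0$ we have $A=1$, while \eqref{met1} gives
$x^{(k+1)}=2x^{(k+\frac12)}-b=x^{(k)}$.
\end{example}

\section{Conclusion}\label{sec4}

For Hermitian $W_1$, $W_2$ and Hermitian positive definite $T$, the identity
\eqref{pyth} shows both that the iteration of Axelsson, Pourbagher and Salkuyeh
is well defined and that its squared errors have a finite sum. This proves their
convergence theorem without spectral analysis. Under the same hypotheses the
identity gives their bound on the spectral radius, and the argument carries over
to their scaled method for $\alpha>\frac12$.

\end{document}
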